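\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem*{obj*}{Objective}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Sfrak}{\mathfrak{S}}
\newcommand{\Cfrak}{\mathfrak{C}}
\newcommand{\Fro}{{\operatorname{Fro}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\GL}{GL}

\title{Compressive Recovery of Graphical Models\\ Without Identifying the Covariance}
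\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many linear measurements of a $d\times d$ covariance matrix are
needed to learn a graph on its $d$ variables. Existing guarantees assume a
low-dimensional model and use enough measurements to determine the whole matrix.
We show that neither is necessary. In a well-conditioned Gaussian graphical
model of bounded degree with $r$ incoherent hidden variables, there are of the
order of $dr$ parameters. Yet the sparse precision matrix can be recovered to
accuracy $\varepsilon$, in polynomial time, from a sketch of size
$O((d\log d+r^2)\log(1/\varepsilon))$. With no model at all, the minimax
entrywise error for recovering a covariance matrix with bounded diagonal from
$m\le cd^2$ measurements is of order $\min\{1,d\sqrt{\log d}/m^{3/4}\}$.
Consequently, $(d/\lambda)^{4/3}\log^{2/3}d$ is the order of the sketch size
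needed to run the graphical lasso with penalty $\lambda$ on an arbitrary dataset,
up to an input perturbation of $\lambda/2$. Both results are optimal among all
non-adaptive linear sketches, the first up to logarithms and the second up to
constants. Independent rank-one projections are polynomially worse: up to
logarithms, they need at least $dr$ and $d^{3/2}/\lambda$ measurements.
\end{abstract}

\section{Introduction}

Networks of genes, brain regions or financial assets are commonly inferred from
the second moments of observations $x_1,\dots,x_n\in\R^d$. For Gaussian data,
the conditional dependencies are the non-zero entries of the precision matrix.
The standard estimator of this matrix is the graphical lasso \cite{fht},
\begin{equation}\label{eq:gl}
\GL_\lambda(S)=\operatorname*{arg\,min}_{\Theta\succ0}\
-\log\det\Theta+\langle S,\Theta\rangle+\lambda\sum_{i\ne j}|\Theta_{ij}|,
\end{equation}
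evaluated at $S=\widehat\Sigma=\frac1n\sum_i x_ix_i^\top$. Its input has of the
order of $d^2$ entries, even when its output has few edges.

Vayer, Lasalle, Gribonval and Gon\c{c}alves \cite{vlgg} proposed to replace this
input by a \emph{sketch} in the sense of compressive learning \cite{gbkt},
\begin{equation}\label{eq:sketch}
\frac1n\sum_{i=1}^n\Phi(x_i)=\big(a_j^\top\widehat\Sigma a_j\big)_{j\le m},
\qquad \Phi(x)=\big((a_j^\top x)^2\big)_{j\le m}.
\end{equation}
They draw the $a_j$ independently. With $m$ of order $(d+k)\log d$, they prove a
restricted isometry property on the covariance matrices whose inverse is well
conditioned and has at most $k$ edges. The sketch then determines every such
covariance matrix, and hence its graph.

\subsection{Compressive learning beyond sparse precision matrices}

Sparsity of the precision matrix is a fragile assumption. A single unobserved
variable can make this matrix dense. The usual remedy \cite{cpw} is to allow $r$
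hidden variables and to look for the graph conditional on them. This adds about
$dr$ parameters, and a restricted isometry needs at least as many measurements.
In practice the graphical lasso is also run on data that follow no known model.
There, a restricted isometry allows no compression at all.

In both cases most of the unknowns are of no interest to the user. The
conclusion of \cite{vlgg} asks about other model sets, and whether a sketch can
be smaller when only some properties of the model are wanted. We study the
following form of these questions.

\begin{obj*}
Determine the size of the smallest linear sketch of the covariance from which
the graph can be recovered, when the covariance itself has too many parameters
to be recovered.
\end{obj*}

\subsection{Contributions}

The answer rests on one principle. A sketch of size $m$ can cancel about
$\sqrt m$ unknown factors without learning them, and no linear sketch can cancel
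many more.

\begin{enumerate}
\item With $r$ hidden variables, about $d+r^2$ measurements are sufficient
(Theorem~\ref{th:hidden}) and necessary (Theorem~\ref{th:hiddenlow}). Thus
$\sqrt d$ hidden variables cost essentially nothing, although they bring
$d^{3/2}$ parameters.
\item Without a model, we find the minimax entrywise error of linear covariance
sketches up to constants (Theorem~\ref{th:free}). It gives the exponent $4/3$
for the graphical lasso of an arbitrary dataset (Corollary~\ref{cor:gl}).
\item Our sketches have the form \eqref{eq:sketch}, with \emph{dependent}
vectors $a_j$ generated from short seeds, and our decoders run in polynomial
time. We prove that the independent vectors of \cite{vlgg} cannot reach these
sizes, whatever the decoder.
\end{enumerate}

The table summarizes the sketch sizes, omitting logarithmic factors.
\begin{center}
\begin{tabular}{lccc}
\hline
 & parameters & independent $a_j$ & best linear sketch\\
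\hline
bounded degree, $r\ge1$ hidden variables & $dr$ & $\Omega(dr)$ & $\Theta(d+r^2)$\\
graphical lasso of any dataset & $d^2$ & $\Omega(d^{3/2}/\lambda)$ & $\Theta((d/\lambda)^{4/3})$\\
\hline
\end{tabular}
\end{center}

\subsection{Organization}

Section~\ref{sec:guarantees} states the main results and compares them with
earlier work. Section~\ref{sec:decoders} constructs the sketches and their
decoders. Section~\ref{sec:lower} presents the tools behind the lower bounds.
Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notations and definitions}

We write $S_d$ for the symmetric $d\times d$ matrices and $e_1,\dots,e_d$ for
the canonical basis of $\R^d$. The operator, Frobenius and entrywise maximum
norms are $\|\cdot\|$, $\|\cdot\|_\Fro$ and $\|\cdot\|_\infty$. For vectors,
$\|\cdot\|$ is the Euclidean norm. The pseudo-inverse of $X$ is $X^+$, and
$P_X$ is the orthogonal projector onto the range of $X$. For an orthogonal
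projector $P$ we set $P^\perp=I-P$. The letters $c$ and $C$ denote small and
large positive absolute constants that may change from line to line.
Throughout, $d$ exceeds an absolute constant, and $t$ is the smallest even
integer with $t\ge6\log d$.

\section{Recovery guarantees}\label{sec:guarantees}

A \emph{sketching scheme of size $m$} consists of a random linear map
$\Acal:S_d\to\R^m$, drawn independently of the input $\Sigma$, and a decoder
that receives $\Acal$ and $\Acal(\Sigma)$. Guarantees hold for each fixed input,
with the stated probability over the scheme. Our lower bounds place no
restriction on the decoder. We say that a scheme uses \emph{independent rank-one
projections} if $\Acal(\Sigma)=(a_j^\top\Sigma a_j)_{j\le m}$, with i.i.d.\
vectors $a_j$ that are isotropic Gaussian or uniform on the sphere. These are
the operators analyzed in \cite{vlgg}.

\begin{remark}[Bilinear measurements]\label{rem:bilinear}
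Our schemes record bilinear forms $u^\top\Sigma v$. Since
$4u^\top\Sigma v=(u+v)^\top\Sigma(u+v)-(u-v)^\top\Sigma(u-v)$, they can be
written as in \eqref{eq:sketch} at the cost of doubling their size. They can
therefore be computed in one pass and merged across machines.
\end{remark}

\subsection{Recipe for recovery without identification}

Suppose that $x\in\R^d$ is jointly Gaussian with a hidden vector $z\in\R^r$, and
let $\Theta$ be the precision matrix of $x$ given $z$. The covariance of $x$ is
\[
\Sigma=\Theta^{-1}+L,\qquad L=\operatorname{Cov}(\E[x\mid z]).
\]

\begin{definition}[Model sets]
For $\Delta,\kappa,\mu\ge1$, let $\Sfrak(r,\Delta,\kappa,\mu)$ be the set of
pairs $(\Theta,L)\in S_d^2$ such that $\Theta$ has at most $\Delta$ non-zero
entries in each row, and
\[
\spec(\Theta)\subseteq[1,\kappa],\qquad L\succeq0,\qquad \rank L\le r,\qquad
\max_i\|P_Le_i\|^2\le\mu r/d .
\]
Let $\Cfrak=\{\Sigma\succeq0:\ 0<\Sigma_{ii}\le1\text{ for all }i\}$.
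\end{definition}

The lower end $1$ of the spectrum is a normalization. The incoherence condition
on $P_L$ is of the kind used in \cite{cpw}. It prevents a hidden variable from
imitating an edge. The non-zero eigenvalues of $L$ are arbitrary. The set
$\Cfrak$ contains the covariance of every standardized dataset.

To see why $r^2$ measurements can suffice, take random matrices
$G,G'\in\R^{d\times q}$ with $q\gg r$. In the two-sided sketch
$G^\top\Sigma G'$, the hidden variables contribute a $q\times q$ matrix of rank
at most $r$. That matrix has only about $2qr$ parameters, so it can be removed
\emph{inside the sketch}, leaving most of the $q^2$ measurements for $\Theta$.

For a general $\Sigma\in\Cfrak$, removing $q$ factors leaves a matrix of
Frobenius norm $O(d/\sqrt q)$. Spread over $m=q^2$ measurements, this gives
errors of size $d/q^{3/2}=d/m^{3/4}$. The entries of the removed part must then
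be estimated too, which we do with a hierarchy of rectangular sketches.

\subsection{Main theoretical results}

\begin{theorem}[Hidden variables]\label{th:hidden}
Let $0<\varepsilon\le1/2$, and assume that
$\mu r+\Delta^2\kappa^2\sqrt{d\log d}\le cd/(\Delta\kappa)^4$. There is a scheme
of the form \eqref{eq:sketch}, with a polynomial-time decoder and size
\begin{equation}\label{eq:size}
m\le C\big(\mu^2r^2+\Delta^4\kappa^4d\log d\big)\log(1/\varepsilon),
\end{equation}
that has the following property. Let $(\Theta,L)\in\Sfrak(r,\Delta,\kappa,\mu)$,
and let $E\in S_d$ satisfy $\|E\|\le\varepsilon/(32\Delta^2\kappa^2)$. From
$\Acal(\Theta^{-1}+L+E)$, the decoder returns $\widetilde\Theta$ such that
\[
\|\widetilde\Theta-\Theta\|\le\varepsilon
\qquad\text{and}\qquad
\operatorname{supp}\widetilde\Theta\subseteq\operatorname{supp}\Theta
\]
with probability at least $1-\lceil\log_2(1/\varepsilon)\rceil d^{-3}$.
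\end{theorem}

The graph is thus recovered exactly if its edge weights exceed $\varepsilon$ in
absolute value. For $n\ge d$ samples from $\Ncal(0,\Sigma)$, the matrix
$E=\widehat\Sigma-\Sigma$ has norm at most $C\|\Sigma\|\sqrt{d/n}$ with
probability $1-2e^{-d}$ \cite[Section~4.7]{ver}. So the theorem applies to the
sketch of the data once $n\ge Cd(\Delta^2\kappa^2\|\Sigma\|/\varepsilon)^2$.
For bounded $\Delta$, $\kappa$ and $\|\Sigma\|$ this is the rate $\sqrt{d/n}$,
which is the rate proved in \cite{cpw} with access to all of $\widehat\Sigma$.

\begin{theorem}[Optimality]\label{th:hiddenlow}
Let $r\le d$, $\Delta\ge2$, $\kappa\ge3$, $\mu\ge C$,
$0<\varepsilon\le1/\log d$ and $0<\xi\le1$. Set
$\ell=\lceil\log_2(20d/\xi)\rceil$. Suppose that a scheme of size $m$ achieves
$\|\widetilde\Theta-\Theta\|\le\varepsilon$ with probability at least $1/2$ on
every input $\Theta^{-1}+L+E$ with $(\Theta,L)\in\Sfrak(r,\Delta,\kappa,\mu)$
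and $\|E\|\le\xi$. Then
\[
m\ge c\Big(d+\min\big\{r^2/\ell^2,\ (d/\varepsilon)^{4/3}\big\}\Big).
\]
If the scheme uses independent rank-one projections, then
$m\ge c\min\{dr/\ell,\ d^{3/2}/\varepsilon\}$.
\end{theorem}

For instance, fix $\Delta,\kappa,\mu$ and take $\varepsilon=d^{-1/2}$, with the
noise level of Theorem~\ref{th:hidden}. The optimal size is then $d+r^2$ up to
powers of $\log d$, for all $r$ up to a constant fraction of $d$. Independent
rank-one projections need $\Omega(dr/\log d)$ measurements.

We now drop the model. Let $\varepsilon^\star(m,d)$ be the infimum of the
$\varepsilon$ for which some scheme of size $m$ achieves
$\|\widetilde\Sigma-\Sigma\|_\infty\le\varepsilon$ with probability at least
$1/2$, for every $\Sigma\in\Cfrak$.

\begin{theorem}[No model]\label{th:free}
For $1\le m\le cd^2$,
\[
c\min\Big\{1,\frac{d\sqrt{\log d}}{m^{3/4}}\Big\}
\le\varepsilon^\star(m,d)\le
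C\min\Big\{1,\frac{d\sqrt{\log d}}{m^{3/4}}\Big\}.
\]
The upper bound is attained, with probability at least $1-d^{-3}$, by a scheme
of the form \eqref{eq:sketch} with a polynomial-time decoder. For schemes that
use independent rank-one projections, the infimum is at least
$c\min\{1,d^{3/2}\sqrt{\log d}/m\}$.
\end{theorem}

The entrywise norm is the natural one for \eqref{eq:gl}, since it is dual to the
penalty. Say that $\widetilde\Theta$ is an \emph{approximate graphical lasso} of
$\Sigma$ if $\widetilde\Theta=\GL_\lambda(S)$ for some $S\in S_d$ that has the
same diagonal as $\Sigma$ and satisfies $\|S-\Sigma\|_\infty\le\lambda/2$.

\begin{corollary}[Graphical lasso of any dataset]\label{cor:gl}
Let $C\sqrt{\log d/d}\le\lambda\le1/8$. Consider the schemes that, for every
$\Sigma\in\Cfrak$, return an approximate graphical lasso of $\Sigma$ with
probability at least $1/2$. Up to absolute constants, their smallest size is
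\[
(d/\lambda)^{4/3}(\log d)^{2/3}.
\]
Independent rank-one projections need $m\ge cd^{3/2}\sqrt{\log d}/\lambda$.
Both lower bounds hold even if only the graph has to be returned.
\end{corollary}

The same sketch serves any method whose analysis uses only a bound on
$\|\widehat\Sigma-\Sigma\|_\infty$, such as CLIME \cite{clime}. For Gaussian
data such a bound needs only $n\gtrsim\log d/\lambda^2$ samples, so the regime
$n\ll d$ is covered.

\begin{remark}[The guarantee cannot be uniform]
Let $N=\binom d2$. For a pair $\pi=\{i,j\}$ put
$K_\pi=e_ie_j^\top+e_je_i^\top$. Fix $\Acal$ with $m\le N/2$, and let $\Pi$
project onto $(\ker\Acal)^\perp$. Since $\sum_\pi\|\Pi K_\pi\|_\Fro^2\le2m$,
some pair has $\|\Pi K_\pi\|_\Fro\le1$. The matrices
$I/2\pm(K_\pi-\Pi K_\pi)/4$ lie in $\Cfrak$, have the same sketch, and differ by
at least $1/4$ at $\pi$. Hence no single operator of size $o(d^2)$ is accurate
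on all of $\Cfrak$ at once.
\end{remark}

\subsection{Connection to prior works}

The closest work is \cite{vlgg}. It treats $r=0$, gives a uniform guarantee, and
allows unbounded degrees. Its guarantee concerns a decoder that it does not show
to be tractable. Other results on covariance sketching assume that $\Sigma$
itself is sparse, of low rank or Toeplitz \cite{ccg,dsbn}. Compressive methods
for sums of a sparse and a low-rank matrix \cite{wsb,wgmm} recover both terms,
and so use at least of the order of $dr$ measurements.

Without structure, Pagh's sketch \cite{pagh} has entrywise error
$\|\Sigma\|_\Fro/\sqrt m$ up to logarithms. On $\Cfrak$ this gives no
compression. First subtracting an explicit approximation of rank $k$ costs $dk$
measurements and leaves a Frobenius norm of order $d/\sqrt k$, which points to
the exponent $3/2$. To our knowledge, the sizes $d+r^2$ and $d^{4/3}$, and the
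matching lower bounds, are new.

Several ingredients are borrowed. Two-sided sketches are known to reveal ranks
and leading eigenvalues \cite{cw,an}. We remove $L$ with the generalized
Nystr\"om formula with a truncated core \cite{cw,nak}. Deflation before random
estimation is the idea of Hutch++ and Nystr\"om++ \cite{hutch,pck}, and our
allocation across scales follows multilevel Monte Carlo \cite{giles}. The
passage from covariance to precision is a variant of CLIME \cite{clime}.

For the lower bounds, the scale $\sqrt m$ appears in the Barvinok--Pataki
theorem \cite{bar,pat}: any $m$ measurements of a positive semi-definite matrix
are matched by one of rank at most $\sqrt{2m}$. That matrix depends on $\Acal$,
so the theorem says nothing about randomized schemes.
Proposition~\ref{prop:mask} below is a probabilistic counterpart. Its proof
combines a row and column splitting in the spirit of \cite{lpp}, successive
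corrections as in the golfing scheme \cite{gross}, and a change of measure paid
for by the chain rule, as in \cite{ac}. A related square root governs
matrix--vector queries \cite{amsel}. Lower bounds against arbitrary linear
sketches are also known for spectral quantities such as Schatten norms
\cite{lnw,yang}.

\subsection{Practical limitations of the theorems}

\begin{itemize}
\item The lower bounds concern non-adaptive linear measurements of the
covariance, that is, quadratic features. With access to individual samples, a
Johnson--Lindenstrauss projection of the data matrix gives entrywise error
$\varepsilon$ with $O(d\log d/\varepsilon^2)$ numbers. This is smaller than the
size in Theorem~\ref{th:free}, but it is not a function of the covariance. Its
size is also polynomial in $1/\varepsilon$, whereas \eqref{eq:size} is
logarithmic.
\item We do not claim that the powers of $\Delta,\kappa,\mu$ or the logarithms
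in Theorem~\ref{th:hidden} are optimal. We assume exact arithmetic, and we
report no experiments.
\end{itemize}

\section{Sketching operators and decoders}\label{sec:decoders}

\subsection{Sign matrices for two-sided sketching}

A \emph{sign matrix} with $q$ columns is a $d\times q$ matrix with entries
$\pm q^{-1/2}$ whose signs are uniform and $2t$-wise independent. We always have
$q\le8d$. Such a matrix can be generated from a random polynomial of degree
$2t-1$ over a binary field, and so is stored in $O(\log^2d)$ bits. This avoids
the cost of storing the $a_j$, an obstacle pointed out in \cite{vlgg}.

\begin{lemma}\label{lem:sign}
Let $G$ be a sign matrix with $q$ columns. Let $H,H'$ be independent sign
matrices with $b$ columns.
\begin{enumerate}
\item[(i)] Let $M$ be a fixed matrix with $d$ rows and at most $d$ columns, with
$\|M\|\le1$ and $\|M\|_\Fro^2\le k$ for some $k\ge t$. With probability at least
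$1-d^{-6}$,
\[
\|M^\top(GG^\top-I)M\|\le C\big(\sqrt{k/q}+k/q\big).
\]
\item[(ii)] Let $B\in\R^{d\times d}$ be fixed, with rows and columns of norm at
most $\beta$. With probability at least $1-d^{-4}$,
\[
\|HH^\top BH'H'^\top-B\|_\infty\le
C\sqrt t\,\Big(\frac{\beta}{\sqrt b}+\frac{\|B\|_\Fro+\sqrt t\,\|B\|}{b}\Big).
\]
\end{enumerate}
\end{lemma}

Part (ii) reads the entries of $B$ from the small matrix $H^\top BH'$. We will
apply it to \emph{non-linear} functions $B$ of the input, chosen so that
$H^\top BH'$ can still be computed from a linear sketch.

\subsection{Decoding with hidden variables}

Let $G,G',H,H'$ be independent sign matrices with $q$ columns. For $A\in S_d$,
record the $2q\times2q$ matrix
\begin{equation}\label{eq:block}
[G\ \ H]^\top A\,[G'\ \ H'].
\end{equation}
Given $\eta>0$, set $\zeta=C_0\eta\sqrt{d/q}$, where $C_0$ is a large absolute
constant. Let $\sum_k\sigma_ku_kv_k^\top$ be a singular value decomposition of
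$Z=G^\top AG'$. Define
\begin{equation}\label{eq:Dhat}
F=\sum_{\sigma_k>\zeta}\sigma_k^{-1}v_ku_k^\top,\qquad
\widehat D=H\Big(H^\top AH'-(H^\top AG')\,F\,(G^\top AH')\Big)H'^\top .
\end{equation}
The matrix $\widehat D$ depends on $A$ only through \eqref{eq:block}.

\begin{proposition}[Cancellation]\label{prop:cancel}
Let $C(r+t)\le q\le d$. Let $A=L+D$, where $L,D\in S_d$ are fixed,
$\rank L\le r$, $\max_i\|P_Le_i\|^2\le q/d$ and $\|D\|\le\eta$. With probability
at least $1-d^{-3}$,
\[
\|\widehat D-D\|_\infty\le C\eta\Big(\sqrt{\frac qd}+\frac{\sqrt{td}}{q}\Big).
\]
\end{proposition}

The bound does not involve the size of $L$. It turns a bound on $D$ in operator
norm into a much smaller entrywise error. Sparsity of $\Theta$ turns this back
into an error in operator norm, which yields a contraction.

\begin{algo}\label{alg:hidden}
Let $q=\lceil C(\mu r+\Delta^2\kappa^2\sqrt{d\log d})\rceil$ and
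$s_\star=\lceil\log_2(1/\varepsilon)\rceil$. The sketch of the input $\Sigma$
consists of $s_\star$ independent copies of \eqref{eq:block}. Set $\Omega_0=0$.
For $s=0,\dots,s_\star-1$:
\begin{enumerate}
\item By linearity, obtain \eqref{eq:block} for $A=\Sigma-\Omega_s$ from copy
number $s$. Compute $\widehat D$ with $\eta=2^{1-s}$. Set
$M=\Omega_s+\widehat D$ and $\tau=2^{-s}/(16\Delta^2\kappa^2)$.
\item By linear programming, find $X\in S_d$ whose rows have $\ell_1$ norm at
most $\sqrt\Delta\,\kappa$ and such that
$\|MX-I\|_\infty\le\sqrt\Delta\,\kappa\tau$.
\item Obtain $\Theta_{s+1}$ by setting to zero the entries of $X$ of absolute
value at most $2\Delta\kappa^2\tau$. Set $\Omega_{s+1}=\Theta_{s+1}^{-1}$.
\end{enumerate}
Return $\widetilde\Theta=\Theta_{s_\star}$, or report failure if a step is
impossible.
\end{algo}

\subsection{Decoding without a model}\label{sec:multilevel}

Let $q$ be an integer with $d^{2/3}\le q<d$. For $l\ge0$ set
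\[
q_l=\lceil16^{-l}q\rceil,\qquad b_l=8^lq,
\]
and let $l_\star$ be the first level with $b_l\ge d$. Draw a sign matrix $G_0$
with $q$ columns. Let $G_l$ consist of its first $q_l$ columns, rescaled to form
a sign matrix. For $0\le l\le l_\star$, draw independent sign matrices
$H_l,H_l'$ with $b_l$ columns. With the convention $G_{-1}=G_0$, the sketch
records
\begin{equation}\label{eq:multi}
G_0^\top\Sigma G_0,\qquad H_0^\top\Sigma H_0',\qquad \Sigma G_{l_\star},\qquad
[H_l\ \ H_l']^\top\Sigma G_{l-1}\quad(0\le l\le l_\star).
\end{equation}
Consider the Nystr\"om approximations of $\Sigma$ and their increments,
\[
\Sigma_l=\Sigma G_l(G_l^\top\Sigma G_l)^+G_l^\top\Sigma,\qquad
B_0=\Sigma-\Sigma_0,\qquad B_l=\Sigma_{l-1}-\Sigma_l\quad(l\ge1).
\]
Then $\Sigma=\Sigma_{l_\star}+\sum_{l=0}^{l_\star}B_l$. The coarsest
approximation $\Sigma_{l_\star}$ can be computed from \eqref{eq:multi}. Since the
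$G_l$ are nested, so can every $H_l^\top B_lH_l'$. The decoder returns
\begin{equation}\label{eq:decoder}
\widetilde\Sigma=\Sigma_{l_\star}+
\sum_{l=0}^{l_\star}H_l\,(H_l^\top B_lH_l')\,H_l'^\top .
\end{equation}
Level $l$ costs about $b_lq_l\approx2^{-l}q^2$ measurements. Its error is about
$\sqrt t\,d/(b_l\sqrt{q_l})\approx2^{-l}\sqrt t\,d/q^{3/2}$. Both series are
geometric, so no logarithm is lost.

\section{Index bounds and a coupling for the lower bounds}\label{sec:lower}

\subsection{The index of a sketching operator}

For a fixed linear map $\Acal:S_d\to\R^m$, let $W=(\ker\Acal)^\perp$, and let
$\Pi$ be the orthogonal projection of $S_d$ onto $W$. Knowing $\Acal(\Sigma)$ is
equivalent to knowing $\Pi\Sigma$.

\begin{definition}[Index]
Let $(Y_a)$ be an orthonormal basis of $W$, and let $\Psi=\sum_aY_a^2$. This
matrix does not depend on the basis. The \emph{index} of $\Acal$ is
\[
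h(\Acal)=\min_P\big(\rank P+\|P^\perp\Psi P^\perp\|\big),
\]
where $P$ ranges over the orthogonal projectors of $\R^d$.
\end{definition}

\begin{lemma}\label{lem:index}
Every $\Acal$ of size $m$ has $h(\Acal)\le2\sqrt m$. Independent rank-one
projections with $m\le cd^2$ have $h(\Acal)\le C\max\{1,m/d\}$ with probability
at least $0.9$.
\end{lemma}

\subsection{Hiding an edge behind random factors}

The next result shows that the index limits the number of factors that a sketch
can cancel. Let $U_1,U_2,\dots\in\R^{d\times p}$ have independent standard
Gaussian entries, and set
\begin{equation}\label{eq:mask}
S_l=\frac1pU_lU_l^\top,\qquad \Lambda=\sum_{l\ge1}2^{-l}S_l .
\end{equation}
The series converges almost surely because $\E\tr S_l=d$. Recall that
$N=\binom d2$ and that $K_\pi=e_ie_j^\top+e_je_i^\top$ for $\pi=\{i,j\}$.

\begin{proposition}[Masking]\label{prop:mask}
Fix $\Acal$ of size $m$, an integer $p\ge100\,h(\Acal)$ and $\theta>0$. Let
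$\pi$ be a uniformly random pair, independent of $\Lambda$. Any estimator of
$\pi$ from $\Acal(\Lambda+\theta K_\pi)$ is correct with probability at most
\[
\frac{1024\,m\theta^2}{N}+\frac{8pm\theta^2/N+\log2}{\log N}.
\]
\end{proposition}

The idea is to imitate the edge by changing the covariance of the columns of
$U_1$ slightly. This has the right effect on the sketch on average, but it
leaves a random residual. We absorb the residual into $U_2$, and continue. The
change of covariance is made through a non-symmetric square root, adapted to the
projector $P$ in the definition of the index. With this choice the residuals
decay geometrically once $p\ge100\,h(\Acal)$.

For $0<\theta\le1$, let $\Cfrak_\theta$ be the set of $\Sigma\in\Cfrak$ in which
one off-diagonal pair, called \emph{planted}, has an entry larger than
$3\theta/16$, while all other off-diagonal entries are smaller than $\theta/16$
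in absolute value.

\begin{lemma}\label{lem:planted}
Let $0<\theta\le1$ and $h\ge1$. Assume that $m\le cd^2$ and
$hm\theta^2\le cd^2\log d$. Consider a scheme of size $m$ that has
$h(\Acal)\le h$ with probability at least $0.9$. Then there is
$\Sigma\in\Cfrak_\theta$ on which it finds the planted pair with probability
less than $1/2$.
\end{lemma}

Taking $h=2\sqrt m$ gives the exponent $4/3$, and taking $h\approx m/d$ gives
the exponent $3/2$.

\section{Conclusion \& perspectives}

The size of a sketch for graph recovery is not governed by the number of
parameters of the covariance. Hidden variables cost $r^2$ measurements instead
of $dr$, and having no model at all costs $d^{4/3}$ instead of $d^2$. These
gains come from the way the projections depend on one another, and independent
rank-one projections cannot achieve them.

Three questions remain open. The first is whether the factor
$\log(1/\varepsilon)$ in Theorem~\ref{th:hidden} can be removed by using one
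sketch in all iterations. The second is the optimal dependence on the degree and
on the condition number. The third is whether adaptive measurements, or bounded
non-quadratic features with a stable decoder, can beat the exponent $4/3$. Our
coupling needs a subspace $W$ fixed in advance and does not address these cases.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:decoders} and of the upper bounds}

\subsubsection{Proof of Lemma~\ref{lem:sign}}

We first bound the $L^t$ norms of the two errors when all signs are independent.

(i) Let $z=\sup_{\|v\|\le1}\big|\|G^\top Mv\|-\|Mv\|\big|$. Apply the matrix
deviation inequality \cite{lmpv}, \cite[Section~9.1]{ver} to the ellipsoid
$\{Mv:\|v\|\le1\}$, whose Gaussian width is at most $\|M\|_\Fro$. It states that
$z\le C(\|M\|_\Fro+u\|M\|)/\sqrt q$ with probability at least $1-2e^{-u^2}$.
Hence $\|z\|_{L^{2t}}\le C\sqrt{k/q}$. The symmetric matrix
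$Y=M^\top(GG^\top-I)M$ satisfies $\|Y\|\le2z+z^2$. So the $L^t$ norm of $\|Y\|$
is at most $C(\sqrt{k/q}+k/q)$.

(ii) Write $HH^\top e_i=e_i+g$ and $H'H'^\top e_j=e_j+g'$. Then $g_i=0$, and the
other coordinates of $g$ are independent averages of $b$ independent signs.
Thus $\E e^{\langle v,g\rangle}\le e^{\|v\|^2/(2b)}$ for all $v$. The same holds
for $g'$, which is independent of $g$. The error at entry $(i,j)$ is
\[
g^\top Be_j+e_i^\top Bg'+g^\top Bg'.
\]
The first two terms have $L^t$ norm at most $C\beta\sqrt{t/b}$. By conditioning
on $g'$, the $L^t$ norm of the third is at most $C\sqrt{t/b}$ times that of
$\|Bg'\|$. By \cite{hkz}, $\sqrt b\,\|Bg'\|\le\|B\|_\Fro+\sqrt{2u}\,\|B\|$ with
probability at least $1-e^{-u}$. This gives the claimed bound in $L^t$.

Now let the signs be $2t$-wise independent. The quantity $\tr Y^t$ is a
polynomial of degree at most $2t$ in the signs, so its expectation is unchanged.
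Since $\|Y\|^t\le\tr Y^t\le d\|Y\|^t$, the $L^t$ bound in (i) persists up to the
factor $d^{1/t}\le2$. In (ii), the $t$-th power of an entry has degree at most
$2t$ in each of $H$ and $H'$, so its expectation is also unchanged. Finally, a
random variable exceeds $e$ times its $L^t$ norm with probability at most
$e^{-t}\le d^{-6}$. In (ii) we add a union bound over the entries. \qed

\subsubsection{Proof of Proposition~\ref{prop:cancel}}

Set $\nu=\sqrt{d/q}$. Let the columns of $U$ be an orthonormal basis of the
range of $L$. Apply Lemma~\ref{lem:sign}(i) with $(M,k)$ equal to $(U,r+t)$, to
$(I,d)$, and to $(De_i/\eta,t)$ for each $i$. Outside an event of probability
$Cd^{-5}$,
\begin{equation}\label{eq:events}
U^\top GG^\top U\succeq I/2,\qquad \|G\|\le C\nu,\qquad
\max_i\|G^\top De_i\|\le C\eta,
\end{equation}
and likewise for $G'$. Next condition on $G'$, and apply the same lemma with
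$M=DG'/(C\nu\eta)$ and $k=q$. If $C_0$ is large enough, then
$Z_1=G^\top DG'$ satisfies $\|Z_1\|\le C_0\nu\eta=\zeta$ outside a further event
of probability $d^{-6}$. Fix $G,G'$ with all these properties.

Let $Z_0=G^\top LG'$, so that $Z=Z_0+Z_1$. The matrices $ZF$ and $FZ$ are
orthogonal projectors. Moreover $\|F\|\le1/\zeta$ and $\|Z-ZFZ\|\le\zeta$. Hence
$\|Z_0F\|\le2$ and $\|FZ_0\|\le2$, and
\[
Z_0-Z_0FZ_0=(Z-ZFZ)-Z_1+Z_1FZ+ZFZ_1-Z_1FZ_1
\]
has norm at most $5\zeta$.

Define $V=U(G^\top U)^+$ and $V'=U(G'^\top U)^+$, with $V=V'=0$ if $L=0$. By
\eqref{eq:events} and incoherence, these matrices have norm at most $\sqrt2$ and
rows of norm at most $\sqrt2/\nu$. Since $VG^\top U=U$ and $V'G'^\top U=U$,
\[
L=VZ_0V'^\top,\qquad LG'=VZ_0,\qquad G^\top L=Z_0V'^\top .
\]
Let $R=A-AG'FG^\top A$. Substituting $A=L+D$ gives
\[
R-D=\Gamma
\begin{pmatrix}Z_0-Z_0FZ_0&-\zeta Z_0F\\ -\zeta FZ_0&-\zeta^2F\end{pmatrix}
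\Gamma'^\top,\qquad
\Gamma=\Big[V\ \ \frac{DG'}{\zeta}\Big],\quad
\Gamma'=\Big[V'\ \ \frac{DG}{\zeta}\Big].
\]
The middle matrix has size $2q\times2q$ and norm at most $10\zeta$. By
\eqref{eq:events}, $\Gamma$ and $\Gamma'$ have norm at most $C$ and rows of norm
at most $C/\nu$. Therefore
\begin{equation}\label{eq:bias}
\|R-D\|_\infty\le C\zeta/\nu^2\le C\eta\sqrt{q/d}.
\end{equation}
The same factorization shows that the rows and columns of $R$ have norm at most
$\eta+C\zeta/\nu\le C\eta$, and that
\[
\|R\|\le C\nu\eta,\qquad
\|R\|_\Fro\le\eta\sqrt d+C\zeta\sqrt{2q}\le C\eta\sqrt d .
\]
Now $\widehat D=HH^\top RH'H'^\top$, and $R$ is independent of $H,H'$. Since
$t\le q\le d$, Lemma~\ref{lem:sign}(ii) gives
$\|\widehat D-R\|_\infty\le C\eta\sqrt{td}/q$ with probability at least
$1-d^{-4}$. Adding \eqref{eq:bias} completes the proof. \qed

\subsubsection{Proof of Theorem~\ref{th:hidden}}

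By Remark~\ref{rem:bilinear}, Algorithm~\ref{alg:hidden} uses $8q^2s_\star$
rank-one projections, which gives \eqref{eq:size}. Choose the constant in $q$
large, and then the constant $c$ in the theorem small. The conditions of
Proposition~\ref{prop:cancel} on $q$ and $L$ then hold, and its error bound is
at most $\eta/(64\Delta^2\kappa^2)$.

We prove by induction that $\|\Omega_s-\Theta^{-1}\|\le2^{-s}$. This holds for
$s=0$. In round $s$ we have $A=L+D$ with $D=\Theta^{-1}-\Omega_s+E$. Since
$\varepsilon\le2^{-s}$, we get $\|D\|\le2^{1-s}$. The matrix $D$ depends only on
earlier copies of the sketch. Conditionally on them,
Proposition~\ref{prop:cancel} gives, with probability at least $1-d^{-3}$,
\[
\|M-\Theta^{-1}\|_\infty\le\frac{2^{1-s}}{64\Delta^2\kappa^2}+\|E\|\le\tau .
\]
The rows of $\Theta$ have $\ell_1$ norm at most $\sqrt\Delta\,\kappa$, so
$\Theta$ is feasible in step~2. Any feasible $X$ satisfies
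\[
\|\Theta^{-1}X-I\|_\infty\le\|(\Theta^{-1}-M)X\|_\infty+\|MX-I\|_\infty
\le2\sqrt\Delta\,\kappa\tau .
\]
Multiplying on the left by $\Theta$ gives
$\|X-\Theta\|_\infty\le2\Delta\kappa^2\tau$. Thresholding therefore removes all
entries outside the support of $\Theta$, and leaves errors of at most
$4\Delta\kappa^2\tau$ on that support. The error matrix is symmetric and has at
most $\Delta$ non-zero entries per row, so
\[
\|\Theta_{s+1}-\Theta\|\le4\Delta^2\kappa^2\tau=2^{-s}/4 .
\]
In particular $\Theta_{s+1}\succeq\frac34I$. Hence
$\|\Omega_{s+1}-\Theta^{-1}\|\le\frac43\cdot2^{-s}/4\le2^{-s-1}$, which closes
the induction. The last round gives
$\|\widetilde\Theta-\Theta\|\le2^{-s_\star-1}\le\varepsilon$. A union bound over
the rounds gives the stated probability. \qed

\subsubsection{Proof of the upper bound in Theorem~\ref{th:free}}

If $m\le Cd^{4/3}$, the output $0$ has error at most $1$, which suffices.
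Otherwise take $q=\lfloor\sqrt{m/140}\rfloor$, so that $d^{2/3}\le q<d$, and use
the scheme of Section~\ref{sec:multilevel}. We have $b_l\le8d$ for all
$l\le l_\star$. Thus $16^{l_\star}\le16(d/q)^{4/3}\le16d^{4/9}$, and
\[
Ct\le d^{2/9}/16\le16^{-l}q\le q_l\le2\cdot16^{-l}q .
\]
The number of entries in \eqref{eq:multi} is at most
\[
4q^2+dq_{l_\star}+2\sum_{l=1}^{l_\star}b_lq_{l-1}\le70q^2 .
\]
So the scheme uses at most $m$ rank-one projections.

We next bound the increments. Let $Q_l$ be the orthogonal projector onto the
range of $\Sigma^{1/2}G_l$. Then $\Sigma_l=\Sigma^{1/2}Q_l\Sigma^{1/2}$. These
ranges decrease with $l$, so
\[
0\preceq B_l\preceq\Sigma-\Sigma_l\preceq\Sigma .
\]
Let $k=cq_l\ge t$, $\rho=d/k$ and $M=\Sigma^{1/2}(\Sigma+\rho I)^{-1/2}$. Then
$\|M\|\le1$ and $\|M\|_\Fro^2\le\tr\Sigma/\rho\le k$. For $c$ small enough,
Lemma~\ref{lem:sign}(i) gives $MG_lG_l^\top M\succeq M^2-I/2$. Multiplying on
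both sides by $(\Sigma+\rho I)^{1/2}$ yields
\[
\Sigma^{1/2}G_lG_l^\top\Sigma^{1/2}\succeq(\Sigma-\rho I)/2 .
\]
Hence $v^\top\Sigma v\le\rho\|v\|^2$ whenever $Q_lv=0$. It follows that
$\|\Sigma-\Sigma_l\|=\|Q_l^\perp\Sigma Q_l^\perp\|\le Cd/q_l$. Since
$B_l^2\preceq\|B_l\|B_l$ and $(B_l)_{ii}\le1$, we obtain
\[
\|B_l\|\le\frac{Cd}{q_l},\qquad
\max_i\|B_le_i\|^2\le\frac{Cd}{q_l},\qquad
\|B_l\|_\Fro^2\le\frac{Cd^2}{q_l}.
\]
Condition on $G_0$ and apply Lemma~\ref{lem:sign}(ii). Using $b_l\le8d$ and
$t\le q_l$, we find
\[
\|H_lH_l^\top B_lH_l'H_l'^\top-B_l\|_\infty
\le\frac{C\sqrt t\,d}{b_l\sqrt{q_l}}
\le2^{-l}\,\frac{C\sqrt t\,d}{q^{3/2}} .
\]
Summing over $l$ in \eqref{eq:decoder} gives
$\|\widetilde\Sigma-\Sigma\|_\infty\le Cd\sqrt{\log d}/m^{3/4}$. The failure
probability is at most $(l_\star+1)(d^{-6}+d^{-4})\le d^{-3}$. \qed

\subsection{Proofs of Section~\ref{sec:lower}}

\subsubsection{Proof of Lemma~\ref{lem:index}}

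We have $\tr\Psi=\dim W\le m$. So at most $\sqrt m$ eigenvalues of $\Psi$ exceed
$\sqrt m$. Taking $P$ to be their spectral projector gives
$h(\Acal)\le2\sqrt m$.

For independent rank-one projections we take $P=0$ and bound $\|\Psi\|$. Adding
measurements can only increase $\Psi$, so we may assume $d\le m\le cd^2$. Let
$\omega_j=a_j/\|a_j\|$, and let
$\Xi=(\langle\omega_j,\omega_k\rangle^2)_{j,k}$ be the Gram matrix of the
$\omega_j\omega_j^\top$. Then $\E\Xi\succeq(1-1/d)I$. By
\cite[Lemma~2.1]{bmmp}, with probability at least $1-1/m-2e^{-cm}$,
\[
\|\Xi-\E\Xi\|\le C\big(1/d+\sqrt{m/d^2}+m/d^2\big).
\]
On this event $\Xi\succeq I/2$. The matrices
$Y_a=\sum_j(\Xi^{-1/2})_{aj}\,\omega_j\omega_j^\top$ then form an orthonormal
basis of $W$. For every $v$,
\[
v^\top\Psi v=\sum_a\|Y_av\|^2\le2\sum_j\|\omega_j\omega_j^\top v\|^2
=2\,v^\top\Big(\sum_j\omega_j\omega_j^\top\Big)v .
\]
The vectors $\sqrt d\,\omega_j$ are independent, isotropic and sub-Gaussian.
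Hence $\|\sum_j\omega_j\omega_j^\top\|\le Cm/d$ with probability at least
$1-2e^{-d}$ \cite[Theorem~4.6.1]{ver}. \qed

\subsubsection{Proof of Proposition~\ref{prop:mask}}

Write $h=h(\Acal)$, and let $P$ attain the minimum in its definition.

\paragraph{Step 1: a splitting of symmetric matrices.}
For $X\in S_d$ let $\Tcal(X)=\frac12(XP+P^\perp X)$. Then
\begin{equation}\label{eq:split}
\Tcal(X)+\Tcal(X)^\top=X,\qquad \|\Tcal(X)\|_\Fro\le\|X\|_\Fro,\qquad
\Tcal(X)\Tcal(X)^\top\preceq\tfrac12\big(XPX+P^\perp X^2P^\perp\big).
\end{equation}
Let $(w_k)$ be an orthonormal basis of the range of $P$. For a unit vector $v$,
Bessel's inequality gives
\[
\sum_av^\top Y_aPY_av=\sum_k\sum_a\langle Y_a,vw_k^\top\rangle^2\le\rank P .
\]
Summing the last relation in \eqref{eq:split} over the basis of $W$, we get
\begin{equation}\label{eq:rowbound}
\sum_a\Tcal(Y_a)\Tcal(Y_a)^\top\preceq\frac h2I .
\end{equation}

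\paragraph{Step 2: an adapted square root.}
Let $X\in S_d$ satisfy $\|X\|_\Fro\le1/8$. The map $T\mapsto\Tcal(X-TT^\top)$
sends the Frobenius ball of radius $1/4$ in $\R^{d\times d}$ into itself, and is
$\frac12$-Lipschitz there. It has a unique fixed point $T=T(X)$, which is
continuous in $X$. By \eqref{eq:split},
\begin{equation}\label{eq:root}
(I+T)(I+T)^\top=I+X,\qquad \|T\|\le1/4 .
\end{equation}
For a random element $X$ of $W$, define
\[
\gamma(X)=\sup\big\{\E\langle Y,X\rangle^2:\ Y\in W,\ \|Y\|_\Fro=1\big\}.
\]
The expectation of a positive semi-definite quadratic form in $X$ is at most
$\gamma(X)$ times its trace on $W$. In particular
$\E\|X\|_\Fro^2\le m\gamma(X)$. Applied to the forms
$X\mapsto\|\Tcal(X)^\top v\|^2$, this and \eqref{eq:rowbound} give
\[
\|\E\,\Tcal(X)\Tcal(X)^\top\|\le h\gamma(X)/2 .
\]
Suppose that $\|X\|_\Fro\le1/8$ almost surely. Let $T=T(X)$, $J=TT^\top$ and
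$Q=\E J$. We have $JPJ\preceq J^2\preceq J/16$. So \eqref{eq:split} gives
$\|\E\,\Tcal(J)\Tcal(J)^\top\|\le\|Q\|/16$. Since $T=\Tcal(X)-\Tcal(J)$, we have
$TT^\top\preceq2\Tcal(X)\Tcal(X)^\top+2\Tcal(J)\Tcal(J)^\top$. Hence
$\|Q\|\le h\gamma(X)+\|Q\|/8$, that is,
\begin{equation}\label{eq:Q}
\|Q\|\le\tfrac87\,h\,\gamma(X).
\end{equation}

\paragraph{Step 3: one correction.}
Keep $X$ and $T$ as above. Let $S$ be independent of $X$ and distributed as
$S_1$, and set $D=(I+T)S(I+T)^\top-S$. By \eqref{eq:root}, $\E[D\mid X]=X$. For
$Y\in W$ with $\|Y\|_\Fro=1$,
\[
\langle Y,D\rangle=\langle YT+T^\top Y+T^\top YT,\ S\rangle .
\]
The first argument on the right is symmetric and has Frobenius norm at most
$\frac94\|YT\|_\Fro$. For fixed $B\in S_d$, the variance of $\langle B,S\rangle$
is $2\|B\|_\Fro^2/p$. Also $\E\|YT\|_\Fro^2=\tr(YQY)\le\|Q\|$. Since
$\langle Y,\Pi D\rangle=\langle Y,D\rangle$, these facts and \eqref{eq:Q} give
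\begin{equation}\label{eq:contract}
\gamma\big(2(X-\Pi D)\big)\le
4\cdot\frac2p\cdot\frac{81}{16}\cdot\frac87\,h\,\gamma(X)
\le\frac{47h}{p}\,\gamma(X)\le\frac12\gamma(X).
\end{equation}

\paragraph{Step 4: the coupling.}
Set $X_1=2\theta\,\Pi K_\pi$. Given $X_l$, let $\bar X_l=X_l$ if
$\|X_l\|_\Fro\le1/8$, and $\bar X_l=0$ otherwise. Define
\[
U_l'=(I+T(\bar X_l))U_l,\qquad S_l'=\frac1pU_l'U_l'^\top,\qquad
X_{l+1}=2\big(\bar X_l-\Pi(S_l'-S_l)\big).
\]
The matrix $X_l$ is a function of $\pi,U_1,\dots,U_{l-1}$, so it is independent
of $S_l$. For $Y\in W$ with $\|Y\|_\Fro=1$,
\[
\E\langle Y,K_\pi\rangle^2=\frac4N\sum_{i<j}Y_{ij}^2\le\frac2N .
\]
Thus $\gamma(X_1)\le8\theta^2/N$. Since $\gamma(\bar X_l)\le\gamma(X_l)$,
inequality \eqref{eq:contract} gives $\gamma(X_{l+1})\le\gamma(X_l)/2$. Hence
\begin{equation}\label{eq:energy}
\sum_{l\ge1}\E\|X_l\|_\Fro^2\le\frac{16m\theta^2}{N}.
\end{equation}
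Let $\mathcal G$ be the event that $\|X_l\|_\Fro\le1/8$ for all $l$. By Markov's
inequality, its complement has probability at most $1024m\theta^2/N$. On
$\mathcal G$ we have $2^{-l}\Pi(S_l'-S_l)=2^{-l}X_l-2^{-l-1}X_{l+1}$, and these
terms sum to $X_1/2$. So $\Lambda'=\sum_l2^{-l}S_l'$ satisfies
\begin{equation}\label{eq:same}
\Acal(\Lambda')=\Acal(\Lambda+\theta K_\pi)\qquad\text{on }\mathcal G .
\end{equation}

\paragraph{Step 5: the information in the modified factors.}
Each matrix $I+T(\bar X_l)$ is invertible. By induction, $\bar X_l$ is therefore
also a function of $\pi,U_1',\dots,U_{l-1}'$. Conditionally on these variables,
\eqref{eq:root} shows that the columns of $U_l'$ are independent with law
$\Ncal(0,I+\bar X_l)$. For $\|X\|\le1/8$,
\[
\operatorname{KL}\big(\Ncal(0,I+X)\,\|\,\Ncal(0,I)\big)
=\tfrac12\big(\tr X-\log\det(I+X)\big)\le\tfrac12\|X\|_\Fro^2 .
\]
The mutual information between $\pi$ and $(U_l')_{l\le k}$ is at most the
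average divergence of the conditional law of $(U_l')_{l\le k}$ given $\pi$ from
the standard Gaussian law. By the chain rule and \eqref{eq:energy}, this is at
most
\[
\frac p2\sum_{l\ge1}\E\|\bar X_l\|_\Fro^2\le\frac{8pm\theta^2}{N}.
\]
Letting $k\to\infty$, the same bound holds for the whole sequence. By Fano's
inequality, an estimator applied to $\Acal(\Lambda')$ returns $\pi$ with
probability at most $(8pm\theta^2/N+\log2)/\log N$. Together with
\eqref{eq:same}, this proves the proposition. \qed

\subsubsection{Proof of Lemma~\ref{lem:planted}}

Take $p=\lceil\max\{100h,\ C_1\theta^{-2}\log d\}\rceil$ in \eqref{eq:mask},
where $C_1$ is a large constant. The entries of $S_l-I$ are averages of $p$
independent centered sub-exponential variables. Bernstein's inequality gives
$\E\|S_l-I\|_\infty\le C\sqrt{\log d/p}$, and the same bound follows for
$\Lambda-I$. So $\|\Lambda-I\|_\infty<\theta/4$ with probability at least
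$0.95$. On this event,
\[
\Sigma=\tfrac12I+\tfrac14(\Lambda+\theta K_\pi)
\]
belongs to $\Cfrak_\theta$ and has planted pair $\pi$. A scheme that succeeds
with probability at least $1/2$ on every element of $\Cfrak_\theta$ would thus
find $\pi$ with probability at least $0.475$.

On the other hand, the hypotheses give $pm\theta^2\le C_2c\,d^2\log d$, where
$C_2$ depends only on $C_1$. Since $p\ge\log d$, they also give
$m\theta^2\le C_2c\,d^2$. For $c$ small enough, the bound of
Proposition~\ref{prop:mask} is then at most $0.1$. The sketch $\Acal(\Sigma)$ is
a known function of $\Acal(\Lambda+\theta K_\pi)$. Conditioning on $\Acal$, we
see that $\pi$ is found with probability at most $0.1+0.1$. This is a
contradiction. \qed

\subsection{Proofs of the remaining results of Section~\ref{sec:guarantees}}

\subsubsection{Proof of the lower bounds in Theorem~\ref{th:free}}

Let $\Sigma\in\Cfrak_\theta$. If
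$\|\widetilde\Sigma-\Sigma\|_\infty\le\theta/16$, then the largest off-diagonal
entry of $\widetilde\Sigma$ is at the planted pair. So this accuracy is
impossible under the conditions of Lemma~\ref{lem:planted}. By
Lemma~\ref{lem:index}, these conditions hold for every scheme with
\[
h=2\sqrt m,\qquad \theta=\min\{1,\ cd\sqrt{\log d}/m^{3/4}\}.
\]
For independent rank-one projections they hold with $h=C\max\{1,m/d\}$ and
$\theta=\min\{1,\ cd^{3/2}\sqrt{\log d}/m\}$. \qed

\subsubsection{Proof of Corollary~\ref{cor:gl}}

For the upper bound, apply Theorem~\ref{th:free} with
$m=\lceil C(d/\lambda)^{4/3}(\log d)^{2/3}\rceil$. The lower bound on $\lambda$
ensures that $m\le cd^2$. Record also the $d$ diagonal entries of $\Sigma$.
Symmetrize $\widetilde\Sigma$ and restore its diagonal. This gives $S$ with
$\|S-\Sigma\|_\infty\le\lambda/2$. The matrix
$\Sigma'=(1-\frac\lambda2)\Sigma+\frac\lambda2\diag(\Sigma)$ is positive
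definite, has the same diagonal as $S$, and satisfies
$\|S-\Sigma'\|_\infty\le\lambda$. So the objective in \eqref{eq:gl} is at least
$-\log\det\Theta+\langle\Sigma',\Theta\rangle$. It therefore has compact
sublevel sets, and $\GL_\lambda(S)$ exists. The decoder returns this matrix.

For the lower bounds, let $\theta=8\lambda$ and $\Sigma\in\Cfrak_\theta$. If
$\|S-\Sigma\|_\infty\le\lambda/2$, then the planted pair is the only pair with
$|S_{ij}|>\lambda$. The graph of $\GL_\lambda(S)$ has the same connected
components as the graph of the pairs with $|S_{ij}|>\lambda$. This is the
thresholding theorem of \cite{mh}, whose proof uses only the optimality
conditions of \eqref{eq:gl}. So the graph of any approximate graphical lasso of
$\Sigma$ consists of the planted pair alone.

Lemmas~\ref{lem:index} and~\ref{lem:planted} now show that $m>cd^2$ or
$m^{3/2}\lambda^2>cd^2\log d$. For independent rank-one projections they show
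that $m>cd^2$ or $\max\{1,m/d\}\,m\lambda^2>cd^2\log d$. Since
$\sqrt{\log d/d}\le\lambda\le1$, the claimed bounds follow in each case. \qed

\subsubsection{Proof of Theorem~\ref{th:hiddenlow}}

We first show that $m\ge d/2$. Take $L=E=0$ and
$\Theta^{-1}=\frac23(I+\sigma\diag(g))$, where $g\sim\Ncal(0,I_d)$ and
$\sigma=1/(4\sqrt{\log d})$. With probability at least $1-2/d$, all
$|\sigma g_i|$ are at most $1/2$, and the input is admissible. Suppose that
$m<d/2$. Given $\Acal$ and the sketch, $g$ is Gaussian, and its covariance is a
projector of rank at least $d/2$. So some coordinate $g_i$, with $i$ depending
only on $\Acal$, has conditional variance at least $1/2$. On an admissible
input, success confines $\sigma g_i$ to an interval of length at most
$3\varepsilon$ determined by the output. This has probability at most
$C\varepsilon/\sigma\le C/\sqrt{\log d}$, a contradiction.

For a general scheme, let $h=2\sqrt m$. For independent rank-one projections,
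let $h=Cm/d$. In that case we may assume $m\le cd^2$, since otherwise the claim
already holds. By Lemma~\ref{lem:index}, $h(\Acal)\le h$ with probability at
least $0.9$. Set $p=\lceil100h\rceil$ and $\theta=2\varepsilon$. We claim that
\begin{equation}\label{eq:alt}
\ell p>r\qquad\text{or}\qquad pm\varepsilon^2>cd^2 .
\end{equation}
Since $p\le C\sqrt m$ in the first case and $p\le Cm/d$ in the second, this
implies the theorem.

Suppose that \eqref{eq:alt} fails. With the matrices of \eqref{eq:mask} and a
uniformly random pair $\pi$, set
\[
\Theta^{-1}=\tfrac23(I+\theta K_\pi),\qquad
L=\tfrac23\sum_{l\le\ell}2^{-l}S_l,\qquad
E=\tfrac23\sum_{l>\ell}2^{-l}S_l .
\]
The matrix $\Theta$ has at most two non-zero entries per row, and its spectrum
lies in $[1,3]$. The range of $L$ is a uniformly random subspace of dimension
$\ell p$, and $\log d\le\ell p\le r$. By the concentration of random projections
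\cite[Section~5.3]{ver} and a union bound, $\max_i\|P_Le_i\|^2\le Cr/d$ with
probability at least $0.95$. Also $\E\|E\|\le\E\tr E\le2^{-\ell}d\le\xi/20$. So
the input is admissible with probability at least $0.9$.

The only non-zero off-diagonal entries of $\Theta$ are at $\pi$. Their absolute
value is $\frac32\theta/(1-\theta^2)\ge3\varepsilon$. Hence the scheme finds
$\pi$ with probability at least $0.45$. However, its input is
$\frac23(I+\Lambda+\theta K_\pi)$, and $pm\theta^2\le4cd^2$. Conditioning on
$\Acal$, Proposition~\ref{prop:mask} bounds this probability by $0.1+0.1$. This
contradiction proves \eqref{eq:alt}. \qed

\end{document}
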